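# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR MULTI-SPLITTINGS OF MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of O'Leary and White that a multi-splitting iteration converges in three cases: weak regular splittings of a matrix with nonnegative inverse, P-regular splittings of a symmetric positive definite matrix with scalar weights, and splittings that contract in the infinity norm. The proof streamlines known norm arguments and uses no eigenvalues, matrix series, or convergence theorems for single splittings. We also show that, for every symmetric positive definite matrix and every system of weights that are not all scalar, some P-regular splittings give a divergent iteration.

**Key words.** multi-splittings, iterative methods for linear systems, weak regular splittings, P-regular splittings

**AMS(MOS) subject classification.** 65F10

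**1. Introduction.** Suppose that a linear system

$$Ax=b$$

is to be solved by several processors, each of which has its own splitting $A=B_k-C_k$. In the multi-splitting method of O'Leary and White [7], every processor takes one step from the current iterate, and the results are averaged with diagonal weights. The average of convergent methods can diverge. The main result of [7], its Theorem 1, gives three conditions under which it converges.

The original proof bounds a matrix series in the weak regular case. In the P-regular case it expands $A-\mathbf H^TA\mathbf H$, where $\mathbf H$ is the iteration matrix, rearranges the resulting double sums, and applies a theorem of Stein [8]. Shorter arguments have since appeared. For weak regular splittings they use a positive test vector and a weighted maximum norm; see Bru, Elsner and Neumann [1] and Frommer and Szyld [5]. For P-regular splittings they use the energy norm and the triangle inequality; see Castel, Migallón and Penadés [2] and Zhang, Luo and Zhu [9, Theorem 3.4], and also Nabben [6] for related results.

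The proof below takes its ideas from this work and removes the intermediate results. The first and third conditions are handled together by iterating one vector inequality, and the second by expanding one square. This is much simpler than the proof in [7]. Compared with the best norm arguments, however, the gain is modest: we have fewer steps, but no new principle, and we do not claim a substantial simplification of those arguments.

Section 2 contains the definitions, the proof, and a comparison with earlier proofs. Section 3, which the proof does not need, gives a rate of convergence for a model problem and shows that the restriction on the weights in the P-regular case cannot be relaxed.

**2. Multi-splittings: definitions and convergence.** All matrices are real and $n\times n$, and $k$ runs from $1$ to $K$. Inequalities and absolute values of vectors and matrices are taken entry by entry, and a strict inequality is strict in every entry. The vector of ones is denoted by $e$.

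DEFINITION. The triples $(B_k,C_k,D_k)$ form a *multi-splitting of* $A$ if

i) each $B_k$ is nonsingular and $A=B_k-C_k$;

ii) the weights $D_k$ are nonnegative diagonal matrices whose sum is $I$.

We write

$$H_k=B_k^{-1}C_k=I-B_k^{-1}A,\qquad \mathbf G=\sum_k D_kB_k^{-1},\qquad \mathbf H=\sum_k D_kH_k=I-\mathbf GA.$$

```
ALGORITHM 1
Start from any vector x_0.
For i = 0, 1, 2, ...
    x_{i+1} = H x_i + G b.
```

We call the algorithm *convergent* if $A$ is nonsingular and $x_i\to A^{-1}b$ for all $b$ and $x_0$. For this it suffices that $\mathbf H^m\to0$. Indeed, $\mathbf H$ then fixes no nonzero vector, so $\mathbf GA=I-\mathbf H$ is nonsingular. Hence so is $A$, and

$$x_i-A^{-1}b=\mathbf H^i(x_0-A^{-1}b)\to0 .$$

The splitting $(B_k,C_k)$ is *weak regular* if $B_k^{-1}\ge0$ and $H_k\ge0$. It is *P-regular* if $z^T(B_k+C_k)z>0$ for all $z\ne0$. In neither case need $B_k$ be symmetric.

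THEOREM 1 (O'Leary and White [7]). *Algorithm 1 is convergent under each of the following hypotheses.*

(a) *$A^{-1}\ge0$, and every splitting $(B_k,C_k)$ is weak regular.*

(b) *$A$ is symmetric positive definite, every splitting $(B_k,C_k)$ is P-regular, and $D_k=\alpha_kI$ for every $k$.*

(c) *$\|H_k\|_\infty<1$ for every $k$.*

*Proof.* (a) and (c). In both cases there is a vector $u>0$ with $|H_k|u<u$ for all $k$. In case (c), take $u=e$. In case (a), take $u=A^{-1}e\ge0$. The matrix $B_k^{-1}$ is nonnegative and has no zero row, so

$$0\le H_ku=u-B_k^{-1}e<u, \tag{2.1}$$

which also shows that $u>0$. Now choose $\theta<1$ with $|H_k|u\le\theta u$ for all $k$. Then

$$|\mathbf H|u\le\sum_kD_k|H_k|u\le\theta u .$$

Hence $|\mathbf H^m|u\le\theta^mu$, and $\mathbf H^m\to0$.

(b) Let $\|x\|_A^2=x^TAx$. For $x\ne0$, put $z=B_k^{-1}Ax\ne0$. Since $H_kx=x-z$, $Ax=B_kz$, and $2B_k-A=B_k+C_k$,

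$$\|H_kx\|_A^2=\|x\|_A^2-2z^TB_kz+z^TAz=\|x\|_A^2-z^T(B_k+C_k)z. \tag{2.2}$$

Thus $\|H_kx\|_A<\|x\|_A$. The unit sphere is compact, so the operator norm satisfies $\|H_k\|_A<1$. Therefore $\|\mathbf H\|_A\le\sum_k\alpha_k\|H_k\|_A<1$, and $\mathbf H^m\to0$. □

Geometrically, every $H_k$ shrinks the same convex set, and averaging cannot undo this. In (a) and (c) the set is the box $|x|\le u$, in which each coordinate may be averaged with its own weights. In (b) it is an ellipsoid, and all coordinates are averaged with the same weights.

We now compare the proof with its sources. The test vector in (2.1) is the device of [1] and [5], and the bound obtained from $|\mathbf H|u\le\theta u$ is essentially that of Collatz [4]. Iterating this inequality directly makes it unnecessary to introduce a weighted norm and evaluate the induced matrix norm. It also covers (c) with no further argument.

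Identity (2.2) is classical for a single splitting; see, for example, Ciarlet [3]. The proof of [9, Theorem 3.4], which also treats non-Hermitian matrices, ends with the same triangle inequality as ours. To reach it, that proof quotes a matrix identity, quotes a convergence theorem for one splitting to show that $I-H_k$ is nonsingular, and conjugates by a matrix square root. None of these steps is needed above.

In the notation of [7], $A-\mathbf H^TA\mathbf H=\mathbf S_1+\mathbf S_2$, and (2.2) shows that

$$x^T\mathbf S_2x=\sum_k\alpha_k\|H_kx\|_A^2-\Big\|\sum_k\alpha_kH_kx\Big\|_A^2 .$$

The calculation with double sums in [7] therefore amounts to verifying that the squared norm is convex.

**3. Examples.** The first example uses (2.1) quantitatively. The second reads (2.2) in reverse.

*Example* 1. *A rate for the model problem.* Let $A$ be tridiagonal, with $2$ on the diagonal and $-1$ next to it. Let $B_k=2I-N_k$, where $0\le N_k\le2I-A$, and let the weights be arbitrary. This includes the finite element splittings with diagonal entries $2$ in [7, § 3, Example 2].

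The vector $u=A^{-1}e$ has components $u_j=j(n+1-j)/2\le(n+1)^2/8$. Since $\frac12N_ku\le u-\frac12e<u$, the powers of $\frac12N_k$ decay geometrically, and

$$B_k^{-1}=\tfrac12\sum_{m\ge0}\left(\tfrac12N_k\right)^m\ge\tfrac12I .$$

Also $C_k\ge0$, so the splittings are weak regular. By (2.1), $H_ku\le u-\frac12e$, so in the proof of Theorem 1 we may take

$$\theta=1-\frac{4}{(n+1)^2}.$$

This bound is independent of $K$ and of the weights. The choice $N_k=0$ gives the Jacobi method, whose spectral radius is $\cos(\pi/(n+1))\approx1-4.93/(n+1)^2$, so the bound has the correct order for this class.

*Example* 2. *Weights that are not scalar.* O'Leary and White give a $2\times2$ example in which P-regular splittings combine to a divergent iteration. Such an example exists for every positive definite matrix and every system of weights excluded from Theorem 1(b).

THEOREM 2. *Let $A$ be symmetric positive definite. Let the $D_k$ be nonnegative diagonal matrices with sum $I$, not all multiples of $I$. Then there are P-regular splittings $(B_k,C_k)$ of $A$ for which $\mathbf H$ has an eigenvalue greater than $1$.*

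*Proof.* Put $v_k=A^{-1}D_ke$ and $v=\sum_kv_k=A^{-1}e$. Some $D_ke$ is not a multiple of $e$, so some $v_k$ is not a multiple of $v$. The triangle inequality for the inner product norm $\|\cdot\|_A$ is therefore strict, and we may choose $c$ with

$$\|v\|_A<c<s\equiv\sum_k\|v_k\|_A .$$

Let $y_k=v_k/\|v_k\|_A$, or $y_k=0$ if $v_k=0$, and define $H_k=c^{-1}y_ke^T$. Since $|e^Tx|=|v^TAx|\le\|v\|_A\|x\|_A$, we have $\|H_k\|_A<1$.

We may thus set $B_k=A(I-H_k)^{-1}$ and $C_k=B_k-A$, and then $B_k^{-1}C_k=H_k$. Identity (2.2) holds for any splitting of $A$, and $z=B_k^{-1}Ax$ runs through all nonzero vectors as $x$ does. Hence each $(B_k,C_k)$ is P-regular.

Finally, $e^TD_ky_k=v_k^TAy_k=\|v_k\|_A$, so

$$e^T\mathbf H=c^{-1}\sum_k(e^TD_ky_k)\,e^T=(s/c)\,e^T ,$$

and $s/c>1$. □

REFERENCES

The descriptions of [1]–[6] are from memory and have not been checked against the full texts. The proofs above do not depend on any cited result.

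[1] R. Bru, L. Elsner and M. Neumann, *Models of parallel chaotic iteration methods*, Linear Algebra Appl., 103 (1988), pp. 175–192.

[2] M. J. Castel, V. Migallón and J. Penadés, *Convergence of non-stationary parallel multisplitting methods for Hermitian positive definite matrices*, Math. Comp., 67 (1998), pp. 209–220.

[3] P. G. Ciarlet, *Introduction to Numerical Linear Algebra and Optimisation*, Cambridge University Press, Cambridge, 1989.

[4] L. Collatz, *Einschließungssatz für die charakteristischen Zahlen von Matrizen*, Math. Z., 48 (1942), pp. 221–226.

[5] A. Frommer and D. B. Szyld, *Weighted max norms, splittings, and overlapping additive Schwarz iterations*, Numer. Math., 83 (1999), pp. 259–278.

[6] R. Nabben, *A note on comparison theorems for splittings and multisplittings of Hermitian positive definite matrices*, Linear Algebra Appl., 233 (1996), pp. 67–80.

[7] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Alg. Disc. Meth., 6 (1985), pp. 630–640.

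[8] P. Stein, *Some general theorems on iterants*, J. Res. Nat. Bur. Standards, 48 (1952), pp. 82–83.

[9] C.-Y. Zhang, S. Luo and Y. Zhu, *On parallel multisplitting methods for non-Hermitian positive definite linear systems*, arXiv:1410.3197, 2014.
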